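\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{Dimension Reduction for Curves and Surfaces via the Parallelogram Law}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Random projections and metric embeddings}
\keywords{dimension reduction, Fr\'echet distance, piecewise linear surfaces, subspace embeddings}

\usepackage{mathtools}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Frechet}{Fr\'echet\xspace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\maketitle

\begin{abstract}
Ebbens, Lu and Munteanu showed that a random linear map into $O(\eps^{-2}(\gamma+\log(mn/\delta)))$ dimensions preserves the distances between $n$ piecewise linear $\gamma$-dimensional surfaces with $m$ pieces up to a factor $(1\pm\eps)$, with probability at least $1-\delta$. Their notion of distance covers the \Frechet distance and dynamic time warping. Their proof rests on the subspace embedding theorem, and through it on a net argument. We give a simpler, self-contained proof of the full result. By the parallelogram law, if a single vector of a subspace is distorted, then three translates of the set of slightly distorted vectors cover a ball. This set has tiny expected volume, so Markov's inequality excludes the distorted vector. No discretization, chaining or entropy inequality is needed.
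\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a short proof, from first principles, that random projections preserve distances between polygonal curves and between piecewise linear surfaces.

Curves in high dimensions arise whenever many quantities are recorded over time, and the cost of comparing or clustering them grows with the dimension. For finite point sets, the Johnson--Lindenstrauss (JL) lemma~\cite{JL84} removes this dependence, and its proof is as simple as one could wish: a tail bound for one vector, followed by a union bound. Continuous measures such as the \Frechet distance or continuous dynamic time warping (DTW) depend on infinitely many pairs of points, so the union bound is not available.

The passage from one vector to infinitely many is thus the real difficulty. It is usually handled by constructing a finite set of representatives and proving that they control all other vectors. We show that an exact identity can replace both the construction and the approximation argument. Below we state the result, review earlier proofs and outline ours. The complete proof occupies \Cref{sec:prelim,sec:subspace,sec:surfaces}.

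\subsection{Results}\label{sec:results}

We prove the main theorem of Ebbens, Lu and Munteanu~\cite[Theorem~1]{ELM26} in the following explicit form. The terms are defined in \Cref{sec:prelim}. Polygonal curves are the case $\gamma=1$.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $\eps,\delta\in(0,1)$, and let $\sigma_1,\ldots,\sigma_n\colon[0,1]^\gamma\to\R^d$ be piecewise linear surfaces with at most $m$ pieces each. Put
\[
  t=\left\lceil 512\,\eps^{-2}\ln\bigl(6\cdot4^{\gamma}n^2m^2/\delta\bigr)\right\rceil
  \in O\bigl(\eps^{-2}(\gamma+\log(mn/\delta))\bigr),
\]
and let $f(x)=Sx$, where $S\in\R^{t\times d}$ has independent $\mathcal N(0,1/t)$ entries. With probability at least $1-\delta$, the inequalities
\[
  (1-\eps)\dist(\sigma_i,\sigma_j)\le\dist(f\circ\sigma_i,f\circ\sigma_j)\le(1+\eps)\dist(\sigma_i,\sigma_j)
\]
hold simultaneously for all $1\le i<j\le n$ and all dissimilarity measures
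\[
  \dist(\sigma,\tau)=\inf_{(\alpha,\beta)\in\mcT}
  \left(\int_{[0,1]^\gamma}\|\sigma(\alpha(r))-\tau(\beta(r))\|_2^q\,d\mu(r)\right)^{1/q},
\]
where $\mcT$ is any set of admissible traversals, $\mu$ is any measure on $[0,1]^\gamma$, and $q\in(0,\infty]$.
\end{restatable}

As in~\cite{ELM26}, the map is oblivious, and $t$ depends on the number of pieces and not on the number of vertices. Our contribution is the proof, which invokes neither the JL lemma nor any subspace embedding theorem.

\subsection{Related work}\label{sec:related}

\subparagraph{Random projections for curves and surfaces}
Driemel and Krivo\v{s}ija~\cite{DK18} analyzed the \Frechet distance under projections to a random line. Meintrup, Munteanu and Rohde~\cite{MMR19} used $O(\eps^{-2}\log(nm))$ dimensions and incurred an additive error. Psarros and Rohde~\cite{PR23} removed that error by embedding a finite set of vectors derived from the predicates that decide the \Frechet distance. Ebbens, Lu and Munteanu~\cite{ELM26} treated general dissimilarity measures and surfaces by assigning a subspace to each pair of pieces and citing the subspace embedding theorem. We keep their assignment. The terminal embeddings of~\cite{MRSS26} also use that theorem as a black box.

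\subparagraph{Subspace embeddings via nets}
The subspace embedding theorem, introduced to numerical linear algebra by Sarl\'os~\cite{Sarlos06}, says in its sharp form that $O(\eps^{-2}(k+\log(1/\delta)))$ Gaussian rows preserve all norms in a fixed $k$-dimensional subspace. The proof behind~\cite{ELM26} is the one in Woodruff's survey~\cite{Woodruff14}, which constructs a net and expands each unit vector in an infinite series of multiples of net vectors. The shortest earlier proof that we know is the variant in~\cite[Lemmas~5.2 and~5.4]{Vershynin12}, which replaces the series by a perturbation estimate at an extremal vector. Other proofs rest on Gaussian comparison and concentration inequalities~\cite{DS01} or on generic chaining~\cite{Dirksen16}.

\subparagraph{Averaging in place of nets}
The idea of controlling a supremum by an average is not new. Barvinok~\cite{Barvinok02} bounds the maximum of a polynomial on the sphere by its moments, and Dartois and McKenna~\cite{DM26} use moment bounds of this kind for random tensors. Closest to our work, Zhivotovskiy~\cite[Proposition~2]{Zhivotovskiy} proves the subspace embedding theorem without nets. Following the PAC-Bayesian method of Catoni and of Oliveira, he applies the variational formula for relative entropy to uniform distributions on products of balls.

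The deterministic part of our argument is a Remez-type inequality for quadratic forms. Sharp inequalities of this type, for all degrees, are due to Brudnyi and Ganzburg~\cite{BG73}. Recovering the value of a function at $v$ from its values at shifted points is familiar from self-correction of programs~\cite{BLR93}, and the shifts $x\pm v$ drive Sokal's proof of the uniform boundedness theorem~\cite{Sokal11}. We have not seen this device used to prove a subspace embedding. None of these results is needed below.

\subsection{Technical overview}\label{sec:overview}

\subparagraph{One distorted vector forces many}
The error $Q(x)=\|Sx\|_2^2-\|x\|_2^2$ is a difference of two squared Euclidean norms, so it obeys the parallelogram law
\begin{equation}\label{eq:par}
  2Q(v)=Q(x+v)+Q(x-v)-2Q(x)\qquad\text{for all }x,v\in\R^d.
\end{equation}
The left-hand side does not depend on $x$. Hence, if the error at $v$ is large, then for \emph{every} $x$ it is fairly large at one of the three points $x$, $x+v$, $x-v$. In a $k$-dimensional subspace, such points must therefore fill at least a $2^{-k}/3$ fraction of the unit ball. The expected fraction is just an average of failure probabilities of single vectors, which is $e^{-\Omega(\eps^2t)}$.

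\subparagraph{From subspaces to surfaces}
The vectors that join two fixed pieces lie in a subspace of dimension at most $2\gamma+1$. A union bound over pairs of pieces thus preserves the distance between any two points on different surfaces. Integrals and infima respect pointwise inequalities, and the theorem follows.

\subparagraph{What is saved}
For constant surfaces, \Cref{thm:main} is the JL lemma, so a tail bound for one vector and a union bound are to be expected in any proof. Beyond these, the shortest net argument constructs a maximal separated set, shows that it is a net, and bounds its size by packing. It then picks a maximizer of $|Q|$, estimates the change of $Q$ between the maximizer and the net in terms of the unknown maximum, and solves for that maximum. We replace these steps by~\eqref{eq:par} and one expected volume. No vector is approximated by another, so there is no error term to absorb. Compared with~\cite{Zhivotovskiy}, we need no entropy duality, no prior and posterior distributions, and no bilinear forms. As smaller savings, the triangulations, Carath\'eodory's theorem and the minimizing sequences of traversals in~\cite{ELM26} also disappear.

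\section{Preliminaries}\label{sec:prelim}

\subparagraph{Polygonal curves and surfaces}
A \emph{piecewise linear surface} with $m$ pieces is a continuous map $\sigma\colon[0,1]^\gamma\to\R^d$, $\gamma\ge1$, whose image is a union of $m$ polyhedral \emph{pieces}, each contained in an affine subspace of dimension at most $\gamma$. We use only this containment, so the shape of the pieces is irrelevant.

\subparagraph{Traversals and dissimilarity measures}
A \emph{traversal} is a pair $(\alpha,\beta)$ of maps from $[0,1]^\gamma$ to itself. The set $\mcT$ of \emph{admissible} traversals is arbitrary, provided that the integrands in \Cref{thm:main} are measurable. The value $\infty$ is allowed for the integrals. For $q=\infty$, the $q$-th root of the integral is read as the essential supremum. For example, the \Frechet distance of curves arises from $q=\infty$, Lebesgue measure, and continuous non-decreasing surjections $\alpha,\beta$. Finite $q$ gives DTW-type measures, and counting measures give discrete variants.

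\subparagraph{Gaussian matrices}
From now on, $S\in\R^{t\times d}$ has independent $\mathcal N(0,1/t)$ entries, and $Q(x)=\|Sx\|_2^2-\|x\|_2^2$. Note that $Q(cx)=c^2Q(x)$ for $c\in\R$. We need the textbook chi-squared tail bound (cf.~\cite{DG03}), whose proof we include.

\begin{lemma}\label{lem:tail}
If $\|x\|_2\le1$ and $\eta\in(0,1]$, then $\Pr[\,|Q(x)|>\eta\,]\le2e^{-t\eta^2/8}$.
\end{lemma}
\begin{proof}
By homogeneity, we may assume $\|x\|_2=1$. Then the coordinates $g_1,\ldots,g_t$ of $\sqrt t\,Sx$ are independent standard Gaussians, and $tQ(x)=\sum_{\ell=1}^t(g_\ell^2-1)$. For $|\lambda|\le1/4$,
\[
  \E\,e^{\lambda(g_\ell^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2},
\]
because $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$. With $\lambda=\eta/4$, Markov's inequality gives, for either sign,
\[
  \Pr[\,\pm Q(x)>\eta\,]\le e^{-\lambda t\eta}\,\E\,e^{\pm\lambda tQ(x)}\le e^{-\lambda t\eta+2\lambda^2t}=e^{-t\eta^2/8}.\qedhere
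\]
\end{proof}

\section{Euclidean distances in one subspace}\label{sec:subspace}

In this section we pass from one vector to a whole subspace. The statement is the known subspace embedding theorem, and its proof is the core of the paper.

\begin{proposition}\label{prop:subspace}
Let $\eps\in(0,1)$, and let $V\subseteq\R^d$ be a linear subspace of dimension $k$. With probability at least $1-6\cdot2^ke^{-t\eps^2/512}$, we have $|Q(v)|\le\eps\|v\|_2^2$ for all $v\in V$.
\end{proposition}
\begin{proof}
The case $k=0$ is trivial. Otherwise, let $B$ be the closed unit ball of $V$, and let $\vol$ be Lebesgue measure on $V$, scaled so that $\vol(B)=1$. Consider the random set
\[
  D=\{x\in B : |Q(x)|>\eps/8\}.
\]

Suppose that the conclusion fails for $S$. After scaling, there is $v\in V$ with $\|v\|_2=1/2$ and $|Q(v)|>\eps/4$. For every $x\in\frac12B$, the points $x$, $x+v$, $x-v$ lie in $B$. At least one of them lies in $D$, since otherwise the parallelogram law~\eqref{eq:par} would give
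\[
  \eps/2<2|Q(v)|\le|Q(x+v)|+|Q(x-v)|+2|Q(x)|\le4\cdot\eps/8 .
\]
Thus the three translates $D$, $D-v$, $D+v$ cover $\frac12B$, and so $\vol(D)\ge2^{-k}/3$.

On the other hand, $Q(x)$ is continuous in $(S,x)$, so we may exchange expectation and integration. By \Cref{lem:tail},
\[
  \E\vol(D)=\int_B\Pr[\,|Q(x)|>\eps/8\,]\;d\!\vol(x)\le2e^{-t\eps^2/512}.
\]
By Markov's inequality, $\vol(D)\ge2^{-k}/3$ has probability at most $6\cdot2^ke^{-t\eps^2/512}$.
\end{proof}

\section{Dissimilarity measures between curves and surfaces}\label{sec:surfaces}

We now apply \Cref{prop:subspace} once for each pair of pieces, as in~\cite{ELM26}.

\mainthm*
\begin{proof}
We first treat distances between points. Take a piece of $\sigma_i$ and a piece of $\sigma_j$, where $i<j$. They lie in affine subspaces $a+U$ and $b+W$, where $U$ and $W$ are linear subspaces of dimension at most $\gamma$. Every difference of a point of the first piece and a point of the second lies in
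\[
  V=\R(a-b)+U+W,\qquad\dim V\le2\gamma+1 .
\]
There are at most $n^2m^2/2$ such pairs of pieces. By a union bound, the conclusion of \Cref{prop:subspace} holds for all of their subspaces $V$, except with probability at most
\[
  \frac{n^2m^2}{2}\cdot6\cdot2^{2\gamma+1}e^{-t\eps^2/512}=6\cdot4^\gamma n^2m^2e^{-t\eps^2/512}\le\delta .
\]
Fix $S$ for which it holds. Taking square roots, and using $1-\eps\le\sqrt{1-\eps}$ and $\sqrt{1+\eps}\le1+\eps$, we get
\begin{equation}\label{eq:pointwise}
  (1-\eps)\|p-p'\|_2\le\|f(p)-f(p')\|_2\le(1+\eps)\|p-p'\|_2
\end{equation}
for all $i<j$ and all points $p$ on $\sigma_i$ and $p'$ on $\sigma_j$.

Now let $\mcT$, $\mu$ and $q$ be arbitrary. Substitute $p=\sigma_i(\alpha(r))$ and $p'=\sigma_j(\beta(r))$ in~\eqref{eq:pointwise}. To each of the three resulting functions of $r$, apply $h\mapsto(\int h^q\,d\mu)^{1/q}$, or the essential supremum if $q=\infty$. Then take the infimum over $(\alpha,\beta)\in\mcT$. Both operations preserve inequalities between non-negative functions and commute with multiplication by a positive constant. Hence~\eqref{eq:pointwise} becomes
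\[
  (1-\eps)\dist(\sigma_i,\sigma_j)\le\dist(f\circ\sigma_i,f\circ\sigma_j)\le(1+\eps)\dist(\sigma_i,\sigma_j).\qedhere
\]
\end{proof}

\section{Further Considerations}\label{sec:further}

\subparagraph{Other distances and other matrices}
Suprema also preserve inequalities and commute with positive constants, so~\eqref{eq:pointwise} gives the same guarantee for the Hausdorff distance. The distribution of $S$ enters only through \Cref{lem:tail}. The conclusion of \Cref{thm:main} therefore holds for every random matrix with $\Pr[\,|Q(x)|>\eps/8\,]\le\delta/(3\cdot4^\gamma n^2m^2)$ for each unit vector $x$. This includes sign matrices and sparse or fast JL transforms with suitable parameters.

\subparagraph{The constant}
We chose the constant $512$ for brevity. A $1/4$-net~\cite{Vershynin12} combined with \Cref{lem:tail} gives failure probability $2\cdot9^ke^{-t\eps^2/32}$ in \Cref{prop:subspace}. If one allows the spectral theorem, the volume argument improves on this.

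Suppose that $S$ fails on $V$. Let $u$ be a unit eigenvector of the form $Q|_V$ whose eigenvalue has the largest absolute value $\rho$, so that $\rho>\eps$. Write $x\in V$ as $x=cu+y$ with $y\perp u$. Then
\[
  |Q(x)|=|c^2Q(u)+Q(y)|\ge\rho\,(c^2-\|y\|_2^2)=\rho\,(\|x\|_2^2-2\|y\|_2^2).
\]
The ball in $V$ of radius $1/3$ around $2u/3$ lies in $B\setminus\{0\}$. Its points make an angle of at most $30^\circ$ with $u$, so they satisfy $\|y\|_2\le\|x\|_2/2$. Hence the set $\{x\in B:|Q(x)|>\eps\|x\|_2^2/2\}$ has volume at least $3^{-k}$. By \Cref{lem:tail}, its expected volume is at most $2e^{-t\eps^2/32}$. The failure probability is thus at most $2\cdot3^ke^{-t\eps^2/32}$, and \Cref{thm:main} also holds with $t=\lceil32\,\eps^{-2}\ln(3\cdot9^\gamma n^2m^2/\delta)\rceil$.

\section{Conclusion}\label{sec:conclusion}

Dimension reduction for polygonal curves and piecewise linear surfaces needs little more than it does for finite point sets. The one additional idea is that a quadratic form that is large at one point of a ball is large on a definite fraction of it. The proof of this fact uses the parallelogram law, which is specific to Euclidean norms. It would be interesting to find an equally short argument for the $\ell_p$ variants discussed in~\cite{ELM26}.

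\begin{thebibliography}{99}

\bibitem{Barvinok02}
A.~Barvinok.
Estimating maximum by moments for functions on orbits.
arXiv:math/0201020, 2002.

\bibitem{BLR93}
M.~Blum, M.~Luby, and R.~Rubinfeld.
Self-testing/correcting with applications to numerical problems.
\emph{J. Comput. Syst. Sci.}, 47(3):549--595, 1993.

\bibitem{BG73}
Yu.~A. Brudnyi and M.~I. Ganzburg.
On an extremal problem for polynomials in $n$ variables.
\emph{Math. USSR-Izv.}, 7(2):345--356, 1973.

\bibitem{DM26}
S.~Dartois and B.~McKenna.
A moment-based approach to the injective norm of random tensors.
arXiv:2603.01342, 2026.

\bibitem{DG03}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Struct. Algorithms}, 22(1):60--65, 2003.

\bibitem{DS01}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

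\bibitem{Dirksen16}
S.~Dirksen.
Dimensionality reduction with subgaussian matrices: a unified theory.
\emph{Found. Comput. Math.}, 16:1367--1396, 2016.

\bibitem{DK18}
A.~Driemel and A.~Krivo\v{s}ija.
Probabilistic embeddings of the Fr\'echet distance.
In \emph{Proc. WAOA}, 2018.

\bibitem{ELM26}
M.~Ebbens, J.~Lu, and A.~Munteanu.
Dimension reduction for curves: simplified and generalized.
In \emph{Proc. ESA}, LIPIcs volume 388, 2026. arXiv:2607.03112.

\bibitem{JL84}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{MMR19}
S.~Meintrup, A.~Munteanu, and D.~Rohde.
Random projections and sampling algorithms for clustering of high-dimensional polygonal curves.
In \emph{Proc. NeurIPS}, 2019.

\bibitem{MRSS26}
A.~Munteanu, M.~Russo, D.~Saulpic, and C.~Schwiegelshohn.
Terminal dimension reduction for time series with applications.
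arXiv:2607.09490, 2026.

\bibitem{PR23}
I.~Psarros and D.~Rohde.
Random projections for curves in high dimensions.
In \emph{Proc. SoCG}, LIPIcs volume 258, article 53, 2023. arXiv:2207.07442.

\bibitem{Sarlos06}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{Proc. FOCS}, pages 143--152, 2006.

\bibitem{Sokal11}
A.~D. Sokal.
A really simple elementary proof of the uniform boundedness theorem.
\emph{Amer. Math. Monthly}, 118(5):450--452, 2011.

\bibitem{Vershynin12}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem{Woodruff14}
D.~P. Woodruff.
Sketching as a tool for numerical linear algebra.
\emph{Found. Trends Theor. Comput. Sci.}, 10(1--2):1--157, 2014.

\bibitem{Zhivotovskiy}
N.~Zhivotovskiy.
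Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
arXiv:2108.08198, 2021.

\end{thebibliography}

\end{document}
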